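\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\scO}{s\mathcal{O}}
\newcommand{\bsK}{\overline{sK}}
\newcommand{\Lcvx}{\cL_{\mathrm{cvx}}}
\newcommand{\Lall}{\cL_{\mathrm{all}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Build}{\mathsf{Build}}
\newcommand{\Watch}{\mathsf{Watch}}

\title{Online Regression, Multicalibration and Omniprediction\\ from a Batch Regression Oracle}
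\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With i.i.d.\ data, multicalibration and omniprediction for a class $\cF$ reduce to least squares regression over $\cF$. The general oracle efficient algorithms for the adversarial online setting, starting with that of Garg, Jung, Reingold and Roth, assume something much stronger: a no-regret learner for $\cF$. We remove this assumption for every online learnable class of bounded real-valued functions, and we determine the worst case cost of removing it.

We give one algorithm that accesses $\cF$ only through a \emph{batch} least squares oracle and runs in time polynomial in the horizon $T$, with an exponent that does not depend on $\cF$. Against adaptive adversaries, its squared error regret is $O(\gamma T)+2^{O(d)}\log T$ at every scale $\gamma$ at once, where $d$ is the sequential fat shattering dimension of $\cF$ at scale $\gamma$. The same method brings swap multicalibration error, swap omniprediction regret and multivalid coverage error down to $O(\gamma)$ in $2^{O(d)}\mathrm{poly}(1/\gamma)$ rounds. For omniprediction, $2^{d-1}$ rounds are necessary even with unlimited oracle calls. The optimal omniprediction rate from a batch oracle is therefore $T^{-\Theta(1/b)}$ when $d$ grows like $b\log(1/\gamma)$, and $\Theta((\log T)^{-1/b})$ when $d$ grows like $\gamma^{-b}$. For Boolean classes we obtain omniprediction for all bounded losses at the rate $2^{O(d)}\sqrt{\log T/T}$. Our main tool replaces $\cF$, online, by $\mathrm{poly}(T)$ explicit experts while losing only a factor $2^{O(d)}$ in regret.
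\end{abstract}

\section{Introduction}

\paragraph{Omniprediction and Multicalibration}
An omnipredictor \cite{GKRSW} issues one probability forecast per example. Users with different loss functions act as if the forecast were correct, and each must do about as well as the best model for their own loss in a benchmark class $\cF$. The usual route to this guarantee is multicalibration \cite{HKRR}: on each level set of the forecast, the residuals should be uncorrelated with every $f\in\cF$. With i.i.d.\ data, both guarantees reduce to least squares regression over $\cF$ \cite{GHKRS}. Anyone who can fit $\cF$ to a data set can thus train an omnipredictor for it.

\paragraph{Online and Batch Oracles}
Garg, Jung, Reingold and Roth \cite{GJRR} brought omniprediction to the adversarial setting by reducing it to \emph{online} regression over $\cF$. Later work improved and generalized their reduction \cite{OKK,LSS,HLSS,FP}. In particular, Okoroafor, Kleinberg and Kim \cite{OKK} obtained the $\tilde O(\sqrt T)$ regret that Garg et al.\ had asked for. These reductions all start from a no-regret learner, which is far more than the ability to fit a data set.

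Garg et al.\ single out a reduction to batch oracles as the more ambitious goal. They set it aside because such reductions were not understood even for a single loss function. This paper gives one for general real-valued classes, with no assumption on the adversary. It matches the worst case lower bound up to constant factors in the scale and the dimension.

\subsection{Our Results and Techniques}

Write $\fat_\gamma$ for the sequential fat shattering dimension of $\cF\subseteq[0,1]^\cX$ at scale $\gamma$. A class is online learnable under the absolute loss exactly when $\fat_\gamma$ is finite for all $\gamma>0$ \cite{RST}. We assume nothing else about $\cF$, and our algorithms do not need to know these dimensions.

\paragraph{Online Regression from Batch Regression}
We first construct the online regression oracle that earlier work takes as given.

\begin{theorem}[Informal, See Theorem~\ref{thm:main}]
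Given a batch least squares oracle for $\cF$, there is an algorithm running in time $T^{O(1)}$ whose squared error regret against any adaptive adversary is at most
\[
\inf_{\gamma}\ \Big\{O(\gamma T)+2^{O(\fat_\gamma)}\cdot O(\log T)\Big\}.
\]
For linear losses the same holds with $\sqrt{T\log T}$ in place of $\log T$. For Boolean classes the term $\gamma T$ is absent.
\end{theorem}

The exact form of this bound matters. For a real-valued class, $\fat_\gamma$ typically grows as $\gamma$ shrinks, and the best scale has $\fat_\gamma=\Theta(\log T)$. At that scale, a running time of $T^{\fat_\gamma}$ is not polynomial, and a regret factor that is more than singly exponential in $\fat_\gamma$ gives a vacuous bound.

\paragraph{Multicalibration and Omniprediction}
Combining this learner with standard forecasting techniques gives the following.

\begin{theorem}[Informal, See Theorems~\ref{thm:swap}, \ref{thm:boolean} and \ref{thm:quantile}]
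Given a batch least squares oracle, there is a forecaster running in time $T^{O(1)}$ whose swap multicalibration error, and whose swap omniprediction regret for convex Lipschitz losses, are at most $\inf_\gamma\{O(\gamma)+2^{O(\fat_\gamma)}\tilde O(T^{-1/3})\}$. The same rate holds for multivalid conformal prediction. For a Boolean class of Littlestone dimension $d$, there is such a forecaster with omniprediction regret $2^{O(d)}\tilde O(T^{-1/2})$ for all bounded losses.
\end{theorem}

\paragraph{Tightness}
A forecaster that sees $\cF$ only through a batch oracle may need $2^{\fat_\gamma-1}$ rounds to push its regret below $\gamma/4$, however many calls it makes. So unlimited computation improves on our polynomial time forecaster only in the constants.

\begin{theorem}[Informal, See Corollary~\ref{cor:rates}]
Over classes with $\fat_\gamma\le D(\gamma)$, the optimal omniprediction rate from a batch oracle is $T^{-\Theta(1/b)}$ if $D(\gamma)\approx b\log(1/\gamma)$, and $\Theta((\log T)^{-1/b})$ if $D(\gamma)\approx\gamma^{-b}$. It is polynomial in $1/T$ if and only if $D(\gamma)=O(\log(2/\gamma))$. These rates are attained in polynomial time.
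\end{theorem}

\paragraph{Techniques}
Suppose that some $f\in\cF$ has built up a large advantage over the learner, and let $d=\fat_\gamma$. In hindsight, the oracle lets us search for a simple predictor, a median of oracle outputs, that would have earned a $2^{-O(d)}$ share of this advantage. If there were none, the search would assemble a decision tree with more leaves than the dimension allows. The difficulty is to have this predictor in hand \emph{before} it earns its share. It depends on up to $\Theta(d)$ choices of past rounds whose importance becomes clear only later, and guessing them costs $T^{\Theta(d)}$.

Our main idea is to let the search try each choice twice, and to follow a whole population of searches at once. If many of them go wrong on the first try, then one random guess per search anticipates at least one of those tries. If few go wrong, then we can afford to follow every possible second try of those few. In both cases the population does not grow from one level of the recursion to the next. Each level thus costs a factor of $3$, where guessing would cost a factor of $T$.

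\subsection{Additional Related Work}

Most reductions from online to batch learning restrict the problem. They assume small separator sets or similar structure \cite{SKS,Dudik}, or a smoothed adversary \cite{HHSY,BDGR}. Ghuge, Muthukumar and Singla \cite{GMS} obtain online multicalibration from an offline oracle under assumptions of the first kind. Hazan and Koren \cite{HK} show that without such assumptions the total time can be polynomial in $|\cF|$, and hence exponential in the Littlestone dimension. Our bounds are consistent with this.

The closest work concerns Boolean classes under the 0-1 loss. Let $d$ be the Littlestone dimension and $v$ the VC dimension. Assos et al.\ \cite{AADDF} and Kozachinskiy and Steifer \cite{KS} make $2^{O(d)}$ mistakes on realizable sequences using a consistency oracle. Through the reduction of \cite{BPS}, this gives regret $2^{O(d)}\tilde O(\sqrt T)$ with $T^{2^{O(d)}}$ oracle calls. Attias, Hanneke and Ramaswami \cite{AHR26} lower the number of calls to $O(T^{v+1})$, using an oracle weaker than ours. On a fixed polynomial budget their regret is $T^{1-\Theta(1/v)}$, and they leave open the gap to the lower bounds. Assos et al.\ also treat real-valued games, but their online learners are for Boolean classes.

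We borrow several ideas. Growing a set of high dimension from majority votes and counterexamples is the approach of \cite{KS}. Lemma~\ref{lem:count} is a scale sensitive form of the Sauer--Shelah lemma for trees \cite{Bhaskar}. Keeping a bounded population while descending a tree recalls the ``go with the winners'' method \cite{AV}, and our aggregation step uses sleeping experts \cite{FSSW}. Section~\ref{sec:omni} follows known reductions, credited there. The lower bound adapts the Boolean lower bound of \cite{AHR25} to a scale $\gamma$. The new ingredient is the construction in Sections~\ref{sec:build} and~\ref{sec:watch}.

\section{Preliminaries}

\subsection{Notation}

Let $\cF\subseteq[0,1]^\cX$ be a nonempty class. It is \emph{Boolean} if its members take values in $\{0,1\}$. The horizon $T\ge3$ is known, $[T]=\{1,\dots,T\}$, and $\rho\in(0,1)$ is a failure probability. Unless we say otherwise, $O(\cdot)$ hides only absolute constants.

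\begin{definition}[Sequential Fat Shattering Dimension \cite{RST}]
Consider a complete binary tree whose internal nodes are labeled by pairs $(x,s)\in\cX\times\R$. A nonempty set $S\subseteq\cF$ \emph{$\gamma$-shatters} the tree if every root-to-leaf path has an $f\in S$ with $f(x)\ge s+\gamma/2$ at each node where the path turns right, and $f(x)\le s-\gamma/2$ at each node where it turns left. The largest depth of such a tree is $\fat_\gamma(S)\ge0$. We write $\fat_\gamma=\fat_\gamma(\cF)$.
\end{definition}

The dimension is non-increasing in $\gamma$. For a Boolean class it equals the Littlestone dimension at every $\gamma\in(0,1]$.

\subsection{Setting}

\begin{definition}[Batch Regression Oracle]
A batch regression oracle for $\cF$ is a fixed map that takes a finite list of triples $(x_i,z_i,w_i)\in\cX\times\R\times\R_{\ge0}$ and returns an $f\in\cF$ that minimizes $\sum_i w_i(f(x_i)-z_i)^2$ up to an additive $1/2$.
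\end{definition}

For a Boolean class this is the usual weighted classification oracle. Our weights and targets are bounded by $T^{O(1)}$, so after normalization the oracle needs only inverse polynomial accuracy. An algorithm is \emph{efficient} if its numbers of oracle calls, evaluations of returned functions, and operations on real numbers are bounded by a polynomial in $T$ and $\log(1/\rho)$ \emph{that does not depend on $\cF$}.

Forecasting proceeds as in \cite{GJRR}. In round $t$ the adversary, who knows the past, picks $x_t\in\cX$ and $y_t\in\{0,1\}$. The forecaster sees $x_t$, draws a forecast $\hat p_t$ from a grid $\cP=\{0,\frac1m,\dots,1\}$, and then sees $y_t$. The level sets are $I_p=\{t:\hat p_t=p\}$.

\subsection{Omniprediction and Multicalibration}

For a loss $\ell:\{0,1\}\times[0,1]\to\R$, let $k^\ell(p)$ be any minimizer of $(1-p)\ell(0,v)+p\,\ell(1,v)$ over $v\in[0,1]$. Let $\Lcvx$ contain the losses that are convex and $1$-Lipschitz in $v$. Let $\Lall$ contain all $[0,1]$-valued losses for which $k^\ell$ exists.

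\begin{definition}[\cite{GKR,GJRR}]
The omniprediction regret, swap omniprediction regret and $L_1$ swap multicalibration error are
\begin{align*}
\cO(\cL,\cF)&=\frac1T\sup_{\ell\in\cL,\,f\in\cF}\ \sum_{t=1}^T\big(\ell(y_t,k^\ell(\hat p_t))-\ell(y_t,f(x_t))\big),\\
\scO(\cL,\cF)&=\frac1T\sum_{p\in\cP}\ \sup_{\ell\in\cL,\,f\in\cF}\ \sum_{t\in I_p}\big(\ell(y_t,k^\ell(p))-\ell(y_t,f(x_t))\big),\\
\bsK_1(\cF)&=\frac1T\sum_{p\in\cP}\ \sup_{f\in\cF\cup\{1\}}\Big|\sum_{t\in I_p}f(x_t)(y_t-p)\Big|.
\end{align*}
\end{definition}

Here $1$ is the constant function. Note that $\cO\le\scO$.

\section{Online Regression from a Batch Oracle}
\label{sec:main}

We study the following problem. In each \emph{step}, the adversary presents a point and sees the learner's prediction in $[0,1]$. The adversary then either discards the step, or completes it as a \emph{round} by revealing a cost function. (Section~\ref{sec:omni} needs discarded steps.) There are at most $T$ rounds and at most $T^2$ steps. In round $t$ we write $x_t$ for the point, $\hat y_t$ for the prediction and $c_t$ for the cost. All costs are of one kind, known to the learner:
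\[
\text{\emph{squared}: } c_t(v)=\tfrac12(v-y_t)^2,\ \ y_t\in[0,1];
\qquad
\text{\emph{linear}: } c_t(v)=r_tv,\ \ r_t\in[-1,1].
\]

\begin{theorem}
\label{thm:main}
Let $\Lambda=\log T$ for squared costs and $\Lambda=\sqrt{T\log T}$ for linear costs. There is an efficient learner, using only a batch regression oracle, with the following guarantee against any adversary. With probability at least $1-\rho$, after every number $\tau\le T$ of rounds, and for all $\gamma\in(0,1]$ and $f\in\cF$,
\[
\sum_{t=1}^{\tau}\big(c_t(\hat y_t)-c_t(f(x_t))\big)\ \le\ 4\gamma\tau+O\big(2^{13\,\fat_\gamma}\Lambda\big).
\]
If the learner is told that $\cF$ is Boolean, the bound holds without the term $4\gamma\tau$.
\end{theorem}

The proof has four parts.
\begin{enumerate}
\item Section~\ref{sec:count} shows that a shallow decision tree cannot separate too many functions of $\cF$.
\item Section~\ref{sec:build} gives a deterministic procedure, $\Build$, that uses hindsight to try to construct such a tree. When the regret is large it must halt, and since it cannot succeed, it fails.
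\item Section~\ref{sec:watch} gives a randomized procedure, $\Watch$, that names polynomially many experts online. If $\Build$ fails, one of them is likely to gain on the learner after being named.
\item Section~\ref{sec:learner} chooses predictions under which such a gain is unlikely. So the regret is not large.
\end{enumerate}

\subsection{Separated Sets}
\label{sec:count}

Fix $\gamma>0$. Nonempty finite sets $S',S''\subseteq\cF$ are \emph{separated} if some $x$ has $\min_{f\in S''}f(x)\ge\max_{f\in S'}f(x)+\gamma$, or the same with the sets exchanged. A set has \emph{height at most $0$} if it is a singleton. It has \emph{height at most $k+1$} if it has height at most $k$, or is the union of two separated sets of height at most $k$. By induction, a nonempty subset of a set of height at most $k$ also has height at most $k$.

\begin{lemma}
\label{lem:count}
If $S$ has height at most $k$ and $\fat_\gamma(S)\le d$, then $|S|\le8^d(9/8)^k$. In particular, if also $|S|\ge(3/2)^k$, then $k\le8d$.
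\end{lemma}

\begin{proof}
We use induction on $k$. The only nontrivial case is $S=S'\cup S''$, with separated parts of height at most $k-1$. Suppose both parts shattered trees of depth $d$. Placing these trees under a root labeled by the separating point and the midpoint of the gap would give a shattered tree of depth $d+1$. So one part has dimension at most $d-1$, and
\[
|S|\le(8^d+8^{d-1})(9/8)^{k-1}=8^d(9/8)^k.
\]
If $|S|\ge(3/2)^k$, then $(4/3)^k\le8^d\le(4/3)^{8d}$.
\end{proof}

\subsection{Searching in Hindsight}
\label{sec:build}

In this subsection and the next, fix a \emph{transcript} $(x_t,\hat y_t,c_t)_{t\le\tau}$ with $\tau\le T$. ``Time $t$'' means the end of round $t$. The \emph{gain} of a function $h:\cX\to[0,1]$ between times $a$ and $t$ is
\[
G(h;a,t)=\sum_{s=a+1}^{t}\big(c_s(\hat y_s)-c_s(h(x_s))\big).
\]
Each term lies in $[-1,1]$ and is $1$-Lipschitz in $h(x_s)$.

Also fix a threshold $\Delta>0$ and a \emph{valid pair} $(\gamma,\epsilon)$. This means that $\gamma\in[1/T,1]$, $\epsilon\ge0$, and
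\begin{equation}
\label{eq:valid}
|f(x)-f'(x)|<2\gamma\ \Longrightarrow\ |f(x)-f'(x)|\le\epsilon\qquad\text{for all } f,f'\in\cF,\ x\in\cX.
\end{equation}
The pair $(\gamma,2\gamma)$ is valid for every class, and $(1/2,0)$ is valid for Boolean classes. Put
\[
K=\lfloor\log_3T\rfloor,\qquad L_k=(2\cdot3^k-1)(\Delta+4),\qquad\text{so that}\quad L_{k+1}=L_k+2(L_k+\Delta+4).
\]

\paragraph{Penalties}
We steer the oracle with heavily weighted examples. Let $Z$ be the set of multiples of $1/(2T^2)$ in $[0,1]$. A \emph{penalty} is a function $\phi:\cF\to\R_{\ge0}$ obtained from the zero function by repeating the operation
\[
\phi_{i,z}(f)=\phi(f)+2T^3(f(x_i)-z)^2,\qquad i\in[\tau],\ z\in Z.
\]
Since $\gamma\ge1/T$ and $3^K\le T$, we have
\begin{align}
\phi_{i,z}(f)\le2T\ &\Longrightarrow\ |f(x_i)-z|\le\gamma, \label{eq:pin}\\
|f(x_i)-z|\le1/(2T^2)\ &\Longrightarrow\ 3^k\phi_{i,z}(f)\le3^k\phi(f)+1\quad\text{for all } k\le K. \label{eq:round}
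\end{align}
The \emph{score} of $f$ at level $k$ is
\[
U_k(f;\phi,a,t)=G(f;a,t)-\epsilon(t-a)-3^k\phi(f).
\]
One oracle call maximizes the score over $\cF$ up to an additive $1$. For squared costs this is immediate. For linear costs, replace $r_sv$ by $\frac1{2T}(v+Tr_s)^2=r_sv+\frac{v^2}{2T}+\text{const}$. Apart from a constant, this changes the objective by an amount in $[0,1/2]$.

\paragraph{The procedure}
A \emph{job} is a pair $(\phi,a)$ of a penalty and a start time, where $\phi$ uses only rounds $i\le a$. For $k\le K$, the procedure $\Build_k(\phi,a)$ reads the transcript from time $a$ on. It may \emph{succeed} and return a set of functions, it may \emph{fail}, or it may reach the end of the transcript without halting.

$\Build_0(\phi,a)$ asks the oracle to minimize $\phi$, receives $f$, and succeeds at time $a$ with $\{f\}$.

$\Build_{k+1}(\phi,a)$ works as follows.
\begin{enumerate}
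\item Run $\Build_k(\phi,a)$. If it fails, fail at the same time. If it succeeds at time $a_1$ with a set $S$, let $h(x)$ be the lower median of the values $f(x)$, $f\in S$, counted with multiplicity.
\item Make up to two \emph{attempts}, $j=1,2$. Attempt $j$ starts at time $a_j$. At each time $t=a_j+1,a_j+2,\dots$ it does the following.
\begin{enumerate}[label=(\alph*)]
\item If $G(h;a_j,t)\ge\Delta$, the whole procedure fails.
\item Ask the oracle for an $f$ maximizing $U_k(f;\phi,a_j,t)$. If its score is below $L_k+\Delta+2$, move on to the next $t$.
\item Otherwise let $i$ be the first round in $(a_j,t]$ with $|f(x_i)-h(x_i)|\ge2\gamma$. Let $z$ be $f(x_i)$ rounded to $Z$ in the direction away from $h(x_i)$. Run $\Build_k(\phi_{i,z},i)$ on the recorded rounds.
\begin{itemize}
\item If it succeeds with a set $S'$, succeed at time $t$ with $S'\cup S^-$, where
\[
S^-=\{f'\in S:\ (f'(x_i)-h(x_i))(z-h(x_i))\le0\}.
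\]
\item If it fails, record a \emph{strike}, set $a_{j+1}=t$, and end the attempt.
\end{itemize}
\end{enumerate}
\item On the second strike, fail.
\end{enumerate}

The next lemma shows that the run in step 2(c) needs no round after $t$. So what $\Build_k$ has done by time $t$ is a deterministic function of the job and the first $t$ rounds.

\begin{lemma}
\label{lem:halt}
Let $k\le K$.
\begin{enumerate}[label=(\roman*)]
\item If $a\le t\le\tau$ and $\Build_k(\phi,a)$ has not halted strictly before time $t$, then $U_k(f;\phi,a,t)<L_k$ for all $f\in\cF$.
\item If $k<K$ and $\Build_{k+1}$ reaches step 2(c) at time $t$, then the round $i$ exists and $U_k(f;\phi_{i,z},i,t)\ge L_k$. Hence $\Build_k(\phi_{i,z},i)$ halts before time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds for $k=0$, because then $t=a$ and the score is at most $0$. We assume (i) for $k$, and prove (ii) for $k$ and (i) for $k+1$.

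For (ii), set $i=t+1$ for the moment if there is no such round. Each $h(x_s)$ is the value at $x_s$ of a member of $\cF$. So \eqref{eq:valid} gives $|f(x_s)-h(x_s)|\le\epsilon$ for $a_j<s<i$. Step 2(a) has not triggered, and therefore
\[
G(f;a_j,i-1)-\epsilon(i-1-a_j)\ \le\ G(h;a_j,i-1)\ <\ \Delta.
\]
Since $U_k(f;\phi,a_j,t)\ge L_k+\Delta+2$, this rules out $i=t+1$. Now remove the rounds before $i$, remove round $i$, and replace $\phi$ by $\phi_{i,z}$. These changes lower the score by at most $\Delta$, $1$ and $1$ respectively, the last by \eqref{eq:round}. So $U_k(f;\phi_{i,z},i,t)\ge L_k$, and (i) shows that the run halts before time $t$.

For (i) at level $k+1$, cut $(a,t]$ at those of $a_1,a_2$ that are defined and smaller than $t$. This gives at most three pieces. The first lies within step 1, so the level $k$ score of $f$ on it is below $L_k$. Any other piece has the form $(a_j,t']$ and lies within attempt $j$. Either $t'-1=a_j$, or step 2(b) moved on at time $t'-1$. In both cases $U_k(f;\phi,a_j,t'-1)<L_k+\Delta+3$, allowing for the error of the oracle. So the score on the piece is below $L_k+\Delta+4$. Since $\phi\ge0$, the score $U_{k+1}(f;\phi,a,t)$ is at most the sum of the level $k$ scores of the pieces. That sum is below $L_k+2(L_k+\Delta+4)=L_{k+1}$.
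\end{proof}

\begin{lemma}
\label{lem:success}
Suppose that $\inf_{f\in\cF}\phi(f)\le T$ and that $\Build_k(\phi,a)$ succeeds. Then the returned set has height at most $k$ and size at least $(3/2)^k$, and $\phi\le2T$ on it.
\end{lemma}

\begin{proof}
This is clear for $k=0$. Consider a success of $\Build_{k+1}$. The induction hypothesis applies to $S$. By Lemma~\ref{lem:halt}(ii), the function $f$ from step 2(b) has $\phi_{i,z}(f)\le G(f;i,t)\le T$. So the hypothesis also applies to $S'$, and $\phi\le\phi_{i,z}\le2T$ on $S'$.

By \eqref{eq:pin}, every member of $S'$ is within $\gamma$ of $z$ at the point $x_i$. Since $|z-h(x_i)|\ge2\gamma$, its value there is at least $\gamma$ away from $h(x_i)$, on the same side as $z$. The members of $S^-$ are at $h(x_i)$ or on the other side, and $|S^-|\ge|S|/2$ because $h(x_i)$ is a median. So $S'$ and $S^-$ are separated. Their union has height at most $k+1$ and size at least $(1+\frac12)(3/2)^k$.
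\end{proof}

\begin{corollary}
\label{cor:fail}
Let $d=\fat_\gamma<\infty$. If some $f\in\cF$ has $G(f;0,\tau)\ge\epsilon\tau+L_{8d+1}$, then $\Build_K(0,0)$ fails.
\end{corollary}

\begin{proof}
Let $k=8d+1$. We have $3^k\le L_k\le G(f;0,\tau)\le T$, so $k\le K$. By Lemma~\ref{lem:halt}(i), $\Build_k(0,0)$ halts. By Lemmas~\ref{lem:success} and~\ref{lem:count}, it cannot succeed. So it fails, and step 1 passes the failure up to level $K$.
\end{proof}

\subsection{Anticipating the Search}
\label{sec:watch}

An \emph{expert} is a pair $(h,a)$ of a function $h:\cX\to[0,1]$ and a time $a$. It \emph{wins} if $G(h;a,t)\ge\Delta$ for some $t\le\tau$. Every failure of $\Build$ traces back to an expert that won in step 2(a). But that expert may have been found inside step 2(c), too late to be of use. We now show how to name a winner $(h,a)$ at time $a$.

Let $B=T|Z|$, which bounds the number of pairs $(i,z)$, and let $Q=KB^2$. The procedure $\Watch_k$ receives a list of at most $Q$ jobs, each at its start time. The bound $Q$ is the same at every level.

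$\Watch_0$ does nothing. $\Watch_{k+1}$ runs $\Build_{k+1}$ on each of its jobs. It also keeps three copies $C_0,C_1,C_2$ of $\Watch_k$, with independent randomness, and follows four rules.
\begin{enumerate}
\item Pass each job $(\phi,a)$ to $C_0$ at time $a$.
\item When the run of $\Build_{k+1}$ on a job starts attempt $j$, with median $h$, name the expert $(h,a_j)$.
\item For each job $(\phi,a)$, independently draw $(i,z)$ uniformly from $[T]\times Z$. If $i>a$, pass the job $(\phi_{i,z},i)$ to $C_1$ at time $i$.
\item Mark the first $KB$ jobs on which $\Build_{k+1}$ records a first strike, breaking ties by list order. If a marked job $(\phi,a)$ has this strike at time $a_2$, then at every time $i>a_2$ pass all the jobs $(\phi_{i,z},i)$, $z\in Z$, to $C_2$.
\end{enumerate}
It also names every expert that one of the copies names. Each copy receives at most $Q$ jobs; for $C_2$ the count is at most $KB\cdot B$. By induction, $\Watch_k$ names at most $(3^k-1)Q$ experts. Each expert $(h,a)$ is named at time $a$, using only the first $a$ rounds.

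\begin{lemma}
\label{lem:watch}
Let $k\le K$, and fix a list of at most $Q$ jobs. If $\Build_k$ fails on one of them, then $\Watch_k$ names a winning expert with probability at least $1-ke^{-K}$.
\end{lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ is vacuous, since $\Build_0$ never fails. Suppose that $\Build_{k+1}$ fails on the job $(\phi,a)$. If it fails in step 1, then $\Build_k$ fails on a job of $C_0$, and we apply the induction hypothesis to $C_0$. If it fails in step 2(a), then rule 2 has named a winner. Otherwise the job has two strikes, and there are two cases.

\emph{More than $KB$ jobs in the list have a first strike.} Each such job $(\phi',a')$ has a pair $(i,z)$ with $i>a'$ for which $\Build_k(\phi'_{i,z},i)$ fails. This pair is determined by the job and the transcript, so rule 3 draws it with probability $1/B$, independently across jobs. With probability at least $1-(1-1/B)^{KB}\ge1-e^{-K}$, the copy $C_1$ therefore receives a job on which $\Build_k$ fails. Condition on the draws and apply the induction hypothesis to $C_1$.

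\emph{At most $KB$ jobs in the list have a first strike.} Then $(\phi,a)$ is marked. Its second strike comes from a pair $(i,z)$ with $i>a_2$ for which $\Build_k(\phi_{i,z},i)$ fails. Rule 4 passes this job to $C_2$. The list given to $C_2$ is not random, so the induction hypothesis applies to $C_2$.
\end{proof}

Since $Ke^{-K}<1/2$, Corollary~\ref{cor:fail} and Lemma~\ref{lem:watch} give our main tool.

\begin{theorem}
\label{thm:pool}
Fix a transcript, a threshold $\Delta>0$ and a valid pair $(\gamma,\epsilon)$, and let $d=\fat_\gamma<\infty$. On the single job $(0,0)$, the procedure $\Watch_K$ names at most $TQ$ experts. If
\[
G(f;0,\tau)\ \ge\ \epsilon\tau+6\cdot2^{13d}(\Delta+4)\qquad\text{for some } f\in\cF,
\]
then with probability at least $1/2$ one of these experts wins.
\end{theorem}

Here we used $L_{8d+1}\le6\cdot3^{8d}(\Delta+4)$ and $3^8\le2^{13}$.

The procedure runs in time $T^{O(1)}$ whatever the value of $d$. It consists of $O(3^K)=O(T)$ copies of $\Watch$, each with at most $Q=O(T^6\log T)$ jobs. A run of $\Build_k$ makes at most three recursive calls and at most $T$ oracle calls of its own. It returns at most $2^k\le T$ functions, and each oracle query has at most $T+K$ examples.

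\subsection{From Named Experts to Low Regret}
\label{sec:learner}

Theorem~\ref{thm:pool} is about a fixed transcript, and an adversary who learned the draws of rule 3 could avoid them. So the learner does not commit to one run of $\Watch$. It competes with the \emph{average} over all runs, which it estimates from fresh samples in every step.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.} For squared costs let $\eta=1$ and $\kappa=0$. For linear costs let $\eta=\sqrt{\ln T/T}$ and $\kappa=\eta^2$. In both cases, for all $u,v\in[0,1]$,
\begin{equation}
\label{eq:exp}
e^{\eta(c_t(u)-c_t(v))}-1\ \le\ \eta\,c_t'(u)(u-v)+\kappa.
\end{equation}
For squared costs this is the tangent inequality for $e^{-c_t}$, which is concave on $[0,1]$. For linear costs it follows from $e^x\le1+x+x^2$ for $|x|\le1$.

We use the valid pairs $(\gamma',2\gamma')$ for all powers of two $\gamma'\in[1/T,1]$. If $\cF$ is known to be Boolean, we use the pair $(1/2,0)$ instead. A \emph{simulation} runs $\Watch_K$ on the job $(0,0)$, once for each pair. Let $\omega$ denote its random draws. It names at most $N=TQ(1+\lfloor\log_2T\rfloor)$ experts. Set
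\[
\Delta=\frac2\eta\big(\ln(N+1)+3+\kappa T\big)=O(\Lambda).
\]

\emph{The learner.} Give a simulation $N$ slots, and let slot $j$ hold the $j$-th expert $(h_j,a_j)$ that it names. The slot is \emph{awake} in round $t$ if $a_j<t$ and its expert has not won by time $t-1$. Empty slots are not awake. Let $G_{j,t}$ be the total gain of slot $j$ over the rounds up to $t$ in which it is awake. Define
\[
\lambda_{j,t}=\frac{e^{\eta G_{j,t-1}}}{1+\sum_{j'\le N}e^{\eta G_{j',t-1}}},\qquad
\alpha_t=\sum_{j\text{ awake}}\lambda_{j,t},\qquad
\beta_t=\sum_{j\text{ awake}}\lambda_{j,t}\,h_j(x_t).
\]
Then $0\le\beta_t\le\alpha_t\le1$. Both numbers can be computed from $\omega$, the first $t-1$ rounds and the current point.

In each step, the learner runs $\lceil T^2\ln(4T^2/\rho)\rceil$ new independent simulations on the rounds completed so far. It averages their values to get $\hat\alpha$ and $\hat\beta$, and predicts $\hat\beta/\hat\alpha$ (or $0$ if $\hat\alpha=0$). This is efficient. Apply Hoeffding's inequality in each step, conditionally on the past and the current point, and take a union bound over the steps. With probability at least $1-\rho$, all these averages are within $1/T$ of their means. In that event every round satisfies
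\begin{equation}
\label{eq:accept}
\big|\hat y_t\,\E_\omega[\alpha_t]-\E_\omega[\beta_t]\big|\le2/T.
\end{equation}

\emph{Analysis.} Fix any transcript of $\tau$ rounds that satisfies \eqref{eq:accept}. Consider one simulation on this transcript with independent draws $\omega$, and let $\Phi_t=\ln\big(1+\sum_{j\le N}e^{\eta G_{j,t}}\big)$. By $\ln(1+x)\le x$ and \eqref{eq:exp},
\[
\Phi_t-\Phi_{t-1}\ \le\ \sum_{j\text{ awake}}\lambda_{j,t}\Big(e^{\eta(c_t(\hat y_t)-c_t(h_j(x_t)))}-1\Big)\ \le\ \eta\,c_t'(\hat y_t)\,(\hat y_t\alpha_t-\beta_t)+\kappa.
\]
The transcript does not depend on $\omega$, and $|\eta\,c_t'(\hat y_t)|\le1$. Taking expectations and summing over $t$, we get from \eqref{eq:accept} that
\[
\E_\omega[\Phi_\tau]\ \le\ \ln(N+1)+2+\kappa T\ <\ \eta\Delta/2.
\]
Now $\Phi_\tau\ge0$ always, and $\Phi_\tau\ge\eta\Delta$ whenever a named expert wins. So a named expert wins with probability less than $1/2$. By Theorem~\ref{thm:pool}, every pair $(\gamma',\epsilon)$ in use satisfies
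\[
G(f;0,\tau)<\epsilon\tau+6\cdot2^{13\,\fat_{\gamma'}}(\Delta+4)\qquad\text{for all } f\in\cF.
\]
In the Boolean case $\epsilon=0$, and we are done. In general, given $\gamma$, take the smallest $\gamma'\ge\gamma$ in use. Then $\fat_{\gamma'}\le\fat_\gamma$ and $\gamma'\le\max(2\gamma,2/T)$, so $\epsilon\tau\le4\gamma\tau+4$.
\end{proof}

\section{Online (Swap) Multicalibration and Omniprediction}
\label{sec:omni}

We use two standard tools. The first is Hedge: over at most $n$ rounds, with $N'$ options and payoffs in $[-1,1]$, its weighted average has regret $O(\sqrt{n\log N'})$ \cite{CBL}. The second is the two-point randomization used in calibration algorithms \cite{Foster,GJNPR}.

\begin{lemma}
\label{lem:sample}
Suppose that in each round the forecaster has a function $w_t:\cP\to[-1,1]$ before it forecasts. Then it can draw $\hat p_t$ so that, with probability at least $1-\rho/2$,
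\[
\sum_{t=1}^Tw_t(\hat p_t)(y_t-\hat p_t)\le T/m+O\big(\sqrt{T\log(2/\rho)}\big).
\]
\end{lemma}

\begin{proof}
If $w_t(0)\le0$, forecast $0$. Otherwise, if $w_t(1)\ge0$, forecast $1$. In both cases the summand is at most $0$. In the remaining case there are adjacent grid points $p<p'$ with $w_t(p)>0\ge w_t(p')$. Randomize between them so that $\E[w_t(\hat p_t)]=0$. For either label, the summand then has mean $\E[w_t(\hat p_t)(p-\hat p_t)]\le1/m$. Azuma's inequality finishes the proof.
\end{proof}

As in \cite{GJRR}, the next forecaster gives each level set its own online learners. The passage from multicalibration to omniprediction is that of \cite{GKRSW,GKR,GJRR}, and we include a short proof.

\begin{theorem}
\label{thm:swap}
There is an efficient forecaster, using only a batch regression oracle, with the following guarantee against any adversary. With probability at least $1-\rho$, for all $\gamma\in(0,1]$,
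\[
\tfrac14\,\scO(\Lcvx,\cF)\ \le\ \bsK_1(\cF)\ \le\ 4\gamma+O\Big(2^{13\,\fat_\gamma}\,T^{-1/3}\sqrt{\log(T/\rho)}\Big).
\]
\end{theorem}

\begin{proof}
Let $m=\lceil T^{1/3}\rceil$ and $n=\lceil T^{2/3}\rceil$. An \emph{auditor} consists of two copies of the learner of Theorem~\ref{thm:main}, with horizon $n$ and failure probability $\rho/(8m+4)$. Given a point, it obtains their predictions $\hat y_t^+$ and $\hat y_t^-$. It outputs the Hedge average $w_t$ of the four options $\hat y_t^+,-\hat y_t^-,1,-1$. Given a residual $r_t\in[-1,1]$, it sends the two copies the costs $-r_tv$ and $r_tv$ respectively, and pays each option its value times $r_t$. If both copies meet their guarantees, then on the set $I$ of rounds that the auditor completes,
\begin{equation}
\label{eq:audit}
\sup_{f\in\cF\cup\{1\}}\Big|\sum_{t\in I}r_tf(x_t)\Big|\ \le\ \sum_{t\in I}r_tw_t+4\gamma|I|+O\big(2^{13\,\fat_\gamma}\sqrt{n\log n}\big).
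\end{equation}

The forecaster keeps one auditor for each $p\in\cP$. In round $t$ it lets $w_t(p)$ be that auditor's output on $x_t$, and draws $\hat p_t$ by Lemma~\ref{lem:sample}. The auditor for $\hat p_t$ receives $r_t=y_t-\hat p_t$, and the others discard the step. An auditor that has completed $n$ rounds is replaced by a new one.

Each auditor sees at most $T\le n^2$ steps, and there are at most $m+1+T/n\le2m+1$ auditors. So with probability at least $1-\rho/2$ they all satisfy \eqref{eq:audit}. Summing over the auditors gives
\[
T\cdot\bsK_1(\cF)\ \le\ \sum_{t=1}^Tw_t(\hat p_t)(y_t-\hat p_t)+4\gamma T+O\big(2^{13\,\fat_\gamma}\,m\sqrt{n\log n}\big).
\]
Together with Lemma~\ref{lem:sample}, this proves the second inequality.

For the first inequality, fix $p\in\cP$ and $\ell\in\Lcvx$, and let $u=k^\ell(p)$. By first order optimality, there are subgradients $s_0,s_1\in[-1,1]$ of $\ell(0,\cdot)$ and $\ell(1,\cdot)$ at $u$ such that $\bar s=(1-p)s_0+ps_1$ satisfies $\bar s(u-v)\le0$ for all $v\in[0,1]$. Since $s_y=\bar s+(y-p)(s_1-s_0)$,
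\[
\ell(y,u)-\ell(y,v)\ \le\ s_y(u-v)\ \le\ (s_1-s_0)(y-p)(u-v).
\]
Put $y=y_t$ and $v=f(x_t)$, and sum over $t\in I_p$. The result is at most
\[
2\Big|\sum_{t\in I_p}(y_t-p)\Big|+2\Big|\sum_{t\in I_p}f(x_t)(y_t-p)\Big|.
\]
Taking suprema and summing over $p$ gives $\scO(\Lcvx,\cF)\le4\,\bsK_1(\cF)$.
\end{proof}

For Boolean classes we can avoid multicalibration and reach the rate $T^{-1/2}$. The reduction is that of \cite{OKK}, which builds on \cite{GHKRW}. Theorem~\ref{thm:main} supplies the online learner that it assumes.

\begin{theorem}
\label{thm:boolean}
Let $\cF$ be Boolean with Littlestone dimension $d$. There is an efficient forecaster, using only a batch oracle, such that against any adversary, with probability at least $1-\rho$,
\[
\cO(\Lall,\cF)=O\Big(2^{13d}\sqrt{\log(T/\rho)/T}\Big).
\]
\end{theorem}

\begin{proof}
Let $m=T$ and $r_t=y_t-\hat p_t$. Run two copies of the learner, with failure probability $\rho/4$ each, on the costs $-r_tv$ and $r_tv$. Call their predictions $\hat y_t^+$ and $\hat y_t^-$. Run Hedge over the following functions of $p$: the constants $\hat y_t^+$ and $-\hat y_t^-$, and the thresholds $\pm\ind[p\le\theta]$ for $\theta\in\cP$. Pay each function its value at $\hat p_t$ times $r_t$. Let $w_t$ be the Hedge average, and draw $\hat p_t$ by Lemma~\ref{lem:sample}. Then every option has total payoff $O(\sqrt{T\log(T/\rho)})$. By Theorem~\ref{thm:main}, with probability at least $1-\rho$ both
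\[
E_1=\max_{\theta\in\cP}\Big|\sum_tr_t\,\ind[\hat p_t\le\theta]\Big|\qquad\text{and}\qquad E_2=\sup_{f\in\cF}\Big|\sum_tr_tf(x_t)\Big|
\]
are $O(2^{13d}\sqrt{T\log(T/\rho)})$.

Fix $\ell\in\Lall$, and let $\delta(v)=\ell(1,v)-\ell(0,v)\in[-1,1]$. We have $\ell(y,v)=\ell(0,v)+p\,\delta(v)+(y-p)\delta(v)$, and $k^\ell(p)$ minimizes the sum of the first two terms. Hence
\[
\ell(y_t,k^\ell(\hat p_t))-\ell(y_t,f(x_t))\ \le\ r_t\,\delta(k^\ell(\hat p_t))-r_t\,\delta(f(x_t)).
\]
Adding the optimality inequalities at two forecasts shows that $p\mapsto\delta(k^\ell(p))$ is non-increasing. On $\cP$ it is therefore a combination of the thresholds $\ind[p\le\theta]$, with coefficients of total absolute value at most $3$. Also $\delta(f(x))=\delta(0)+(\delta(1)-\delta(0))f(x)$, because $f$ is Boolean. So the total regret is at most $4E_1+2E_2$.
\end{proof}

\section{Tightness of Our Results: The Price of a Batch Oracle}

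In this section an algorithm learns about $\cF$ only through the oracle. It may use unlimited computation and make any finite number of calls, on any points of $\cX=[0,1]$. As in \cite{AHR25}, we hide a chain of thresholds at points that it cannot guess.

\begin{theorem}
\label{thm:lower}
Let $\gamma\in(0,1]$ and let $d\ge1$ be an integer. For every forecaster there are a class $\cF$, an exact oracle and a fixed sequence of examples with the following properties. We have $\fat_{\gamma'}\le d$ for all $\gamma'>0$, and $\fat_{\gamma'}=0$ for $\gamma'>\gamma$, and
\[
\E\big[\cO(\Lcvx,\cF)\big]\ \ge\ \frac\gamma4\,\min\Big\{1,\sqrt{2^{d-1}/T}\Big\}.
\]
If $T\le2^{d-1}$, every learner likewise has expected regret at least $\gamma T/8$ for squared costs. When $\gamma=1$, the class is Boolean.
\end{theorem}

\begin{proof}
Let $n=\min(T,2^{d-1})$. Split the rounds into $n$ consecutive blocks, each of length at least $T/(2n)$. Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Every round of block $j$ has context $u_j$, and all labels are independent fair bits. Let $\sigma_j$ be the majority label of block $j$, with ties resolved to $1$.

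For $j\in[n]$ and $e\in\{0,1\}$, define $f_{j,e}=\frac{1-\gamma}2+\gamma\,g_{j,e}$. Here $g_{j,e}(u_i)=\sigma_i$ for $i<j$, $g_{j,e}(u_j)=e$, and $g_{j,e}=0$ elsewhere. These functions form $\cF$. There are at most $2^d$ of them, and any two differ by at most $\gamma$ at each point. This gives both bounds on the dimension. The oracle returns the minimizer with the lexicographically first index $(j,e)$.

Compare this with a truncated oracle that, during block $j$, considers only the indices $j'\le j$. Its answers depend only on the query, on $u_1,\dots,u_j$ and on $\sigma_1,\dots,\sigma_{j-1}$. With the truncated oracle, each forecast is therefore independent of the current label. Moreover, almost surely no query made during block $j$ contains any of $u_{j+1},\dots,u_n$. Away from these points, every $f_{j',e}$ with $j'>j$ agrees with $f_{j,\sigma_j}$, which comes earlier in the order. So the two oracles almost surely give the same answers throughout.

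Take $\ell(y,v)=|y-v|$. By independence, the expected total loss of the forecaster's actions is $T/2$. On a block of length $n'$, the function $f_{n,\sigma_n}$ has loss $\frac{n'}2-\frac\gamma2\big|\sum_t(2y_t-1)\big|$, where the sum is over the block. By Khintchine's inequality, the absolute value has mean at least $\sqrt{n'/2}$. So the expected total regret is at least
\[
n\cdot\frac\gamma2\sqrt{\frac T{4n}}=\frac\gamma4\sqrt{nT}.
\]
If $n=T$, the expected squared cost of any learner is at least $1/8$ per round. The cost of $f_{n,\sigma_n}$ is $(1-\gamma)^2/8\le(1-\gamma)/8$. In each case, some realization of the construction attains the average.
\end{proof}

Let $D$ be a non-increasing function from $(0,1]$ to the positive integers. Let $\Opt_T(D)$ be the least value of $\E[\cO(\Lcvx,\cF)]$ that a forecaster can guarantee for all classes with $\fat_\gamma\le D(\gamma)$ at every scale, all oracles and all adversaries. Put $\gamma_D(u)=\sup\{\gamma\in(0,1]:D(\gamma)\ge u\}$, with $\sup\emptyset=0$.

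\begin{corollary}
\label{cor:rates}
For every $D$,
\[
\tfrac14\,\gamma_D(1+\log_2T)\ \le\ \Opt_T(D)\ \le\ 16\,\gamma_D\big(\tfrac1{78}\log_2T\big)+O\big(T^{-1/6}\sqrt{\log T}\big).
\]
The upper bound is attained by an efficient forecaster that does not know $D$, and it holds even for swap omniprediction. In particular:
\begin{enumerate}
\item If $D(\gamma)=\lceil b\log_2(2/\gamma)\rceil$ with $b\ge1$, then $\Opt_T(D)$ lies between $\Omega(T^{-1/b})$ and $O(T^{-1/(78b)})$.
\item If $D(\gamma)=\lceil\gamma^{-b}\rceil$ with $b>0$, then $\Opt_T(D)=\Theta((\log T)^{-1/b})$, with constants depending on $b$.
\item $\Opt_T(D)$ decays polynomially in $T$ if and only if $D(\gamma)/\log(2/\gamma)$ is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
For the lower bound, take any $\gamma$ with $D(\gamma)\ge1+\log_2T$ and apply Theorem~\ref{thm:lower} with $d=D(\gamma)$. Its class is allowed because $D$ is non-increasing.

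For the upper bound, let $u=\frac1{78}\log_2T$. The regret never exceeds $1$, so we may assume $\gamma_D(u)<1$. Every $\gamma>\gamma_D(u)$ has $2^{13\,\fat_\gamma}\le T^{1/6}$. Apply Theorem~\ref{thm:swap} with $\rho=1/T$, and let $\gamma$ decrease to $\gamma_D(u)$.

Items 1 and 2 follow because $\gamma_D(u)$ is $\Theta(2^{-u/b})$ in the first case and, for large $u$, $\Theta(u^{-1/b})$ in the second. One direction of item 3 follows from item 1. For the other, suppose that $\Opt_T(D)\le CT^{-c}$ for all $T$, with $c>0$. If $D(\gamma)\ge3$, taking $T=2^{D(\gamma)-1}$ gives $\gamma/4\le C\,2^{-c(D(\gamma)-1)}$. This bounds $D(\gamma)$ by a multiple of $\log(2/\gamma)$.
\end{proof}

The classes in item 2 have polynomial regret rates when the learner knows $\cF$ \cite{RST}. So the number of rounds needed with a batch oracle can be exponential in the number needed with an online one. For Boolean classes, the proof of Theorem~\ref{thm:lower} uses a loss in $\Lall$. It shows that neither the exponential dependence on $d$ nor the power of $T$ in Theorem~\ref{thm:boolean} can be improved.

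\begin{remark}
For a fixed $\xi\in(0,1)$, we can restart the forecaster every $\lceil T^\xi\rceil$ rounds. This lowers its total running time to $T^{1+O(\xi)}$. Regret is subadditive over the blocks, so only the constants in items 1 and 2 change, including the constant $78$.
\end{remark}

\section{An Extension: Multivalid Conformal Prediction from a Batch Oracle}

In online conformal prediction \cite{GJNPR,Bastani,GJRR}, the forecast $\hat p_t$ is a threshold on a conformal score $s_t\in[0,1]$. The prediction set covers the true label when $s_t\le\hat p_t$, and the target coverage is $q\in(0,1)$. In each round the adversary picks $x_t$ and a distribution function $H_t$, from which $s_t$ is drawn independently of $\hat p_t$. As in \cite{GJRR}, we assume smoothness: $H_t$ is $M$-Lipschitz, with $H_t(0)=0$ and $H_t(1)=1$.

\begin{theorem}
\label{thm:quantile}
There is an efficient algorithm, using only a batch regression oracle, such that with probability at least $1-\rho$, for all $\gamma\in(0,1]$,
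\[
\frac1T\sum_{p\in\cP}\ \sup_{f\in\cF\cup\{1\}}\Big|\sum_{t\in I_p}f(x_t)\big(q-\ind[s_t\le p]\big)\Big|\ \le\ 4\gamma+O\Big(\big(M+2^{13\,\fat_\gamma}\big)\,T^{-1/3}\sqrt{\log(T/\rho)}\Big).
\]
\end{theorem}

\begin{proof}
Run the forecaster of Theorem~\ref{thm:swap} with the residuals $r_t=q-\ind[s_t\le\hat p_t]$. Only Lemma~\ref{lem:sample} has to be checked again. Given $w_t$ and $H_t$, the mean of $w_t(\hat p_t)r_t$ is $\E[w_t(\hat p_t)(q-H_t(\hat p_t))]$. In the three cases of that lemma, this equals $w_t(0)q\le0$, or $w_t(1)(q-1)\le0$, or $\E[w_t(\hat p_t)(H_t(p)-H_t(\hat p_t))]\le M/m$. So the lemma holds with $MT/m$ in place of $T/m$. Summing \eqref{eq:audit} over the auditors finishes the proof.
\end{proof}

\section{Discussion and Conclusion}

Batch least squares regression suffices for online regression, multicalibration, omniprediction and multivalid coverage over every online learnable class. The reduction takes time polynomial in the horizon. Its cost is a horizon that is singly exponential in the sequential fat shattering dimension, and in the worst case no amount of computation avoids that cost.

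Our results have two limitations. First, the constants are large: the running time is a polynomial of high degree, and the constant $13$ in the exponent is far from the constant in the lower bound. Second, the bounds are tight over all classes with given dimensions, and not for each class. Some classes of large dimension, such as those with small separator sets \cite{SKS}, are much easier. Finding a parameter that determines the batch oracle rate of each individual class is the main question we leave open.

\begin{thebibliography}{99}
\small

\bibitem{AV} D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. \emph{FOCS}, 1994.

\bibitem{AADDF} A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis and M.~Fishelson. Online learning and solving infinite games with an ERM oracle. \emph{COLT}, 2023.

\bibitem{AHR25} I.~Attias, S.~Hanneke and A.~Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.

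\bibitem{AHR26} I.~Attias, S.~Hanneke and A.~Ramaswami. Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

\bibitem{Bastani} O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam and A.~Roth. Practical adversarial multivalid conformal prediction. \emph{NeurIPS}, 2022.

\bibitem{BPS} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.

\bibitem{Bhaskar} S.~Bhaskar. Thicket density. \emph{Journal of Symbolic Logic}, 2021.

\bibitem{BDGR} A.~Block, Y.~Dagan, N.~Golowich and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. \emph{COLT}, 2022.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Dudik} M.~Dud\'ik, N.~Haghtalab, H.~Luo, R.~Schapire, V.~Syrgkanis and J.~Wortman Vaughan. Oracle-efficient online learning and auction design. \emph{Journal of the ACM}, 2020.

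\bibitem{FP} G.~Farina and J.~C.~Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

\bibitem{Foster} D.~P.~Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 1999.

\bibitem{FSSW} Y.~Freund, R.~Schapire, Y.~Singer and M.~Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.

\bibitem{GJRR} S.~Garg, C.~Jung, O.~Reingold and A.~Roth. Oracle efficient online multicalibration and omniprediction. \emph{SODA}, 2024.

\bibitem{GMS} R.~Ghuge, V.~Muthukumar and S.~Singla. Improved and oracle-efficient online $\ell_1$-multicalibration. \emph{ICML}, 2025.

\bibitem{GHKRS} I.~Globus-Harris, D.~Harrison, M.~Kearns, A.~Roth and J.~Sorrell. Multicalibration as boosting for regression. \emph{ICML}, 2023.

\bibitem{GHKRW} P.~Gopalan, L.~Hu, M.~P.~Kim, O.~Reingold and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.

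\bibitem{GKRSW} P.~Gopalan, A.~T.~Kalai, O.~Reingold, V.~Sharan and U.~Wieder. Omnipredictors. \emph{ITCS}, 2022.

\bibitem{GKR} P.~Gopalan, M.~P.~Kim and O.~Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. \emph{NeurIPS}, 2023.

\bibitem{GJNPR} V.~Gupta, C.~Jung, G.~Noarov, M.~M.~Pai and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. \emph{ITCS}, 2022.

\bibitem{HHSY} N.~Haghtalab, Y.~Han, A.~Shetty and K.~Yang. Oracle-efficient online learning for smoothed adversaries. \emph{NeurIPS}, 2022.

\bibitem{HK} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.

\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

\bibitem{HLSS} L.~Hu, H.~Luo, S.~Senapati and V.~Sharan. Efficient swap multicalibration of elicitable properties. arXiv preprint, 2025.

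\bibitem{KS} A.~Kozachinskiy and T.~Steifer. Simple online learning with consistent oracle. \emph{COLT}, 2024.

\bibitem{LSS} H.~Luo, S.~Senapati and V.~Sharan. Improved bounds for swap multicalibration and swap omniprediction. arXiv preprint, 2025.

\bibitem{OKK} P.~Okoroafor, R.~Kleinberg and M.~P.~Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 2015.

\bibitem{SKS} V.~Syrgkanis, A.~Krishnamurthy and R.~Schapire. Efficient algorithms for adversarial contextual learning. \emph{ICML}, 2016.

\end{thebibliography}

\end{document}
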